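\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{prot}{Protocol}[section]

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{A Short Proof of the Asymptotic Capacity of Quantum Private Information Retrieval from MDS-Coded and Colluding Servers}
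\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider quantum private information retrieval (QPIR) from $[n,k]$ MDS-coded servers, any $t$ of which may collude, where $k+t-1\le n$. Allaix \emph{et al.} obtained the capacity $\min\{1,2(n-k-t+1)/n\}$ in two cases: for two classes of schemes induced from strongly linear classical PIR, and asymptotically for arbitrary schemes when $t=1$. We give short, self-contained proofs of both results. Our main converse consists of two applications of the chain rule and needs neither restriction. It shows that, for every such $t$, the formula is the capacity of arbitrary schemes in the limit of many files and vanishing error. The matching scheme uses generalized Reed--Solomon storage and a product state written in Vandermonde coordinates. For the two induced classes, with a classical decoder independent of the queries and the requested index, one paragraph of linear algebra gives the exact capacity for two or more files. The converse also proves the conjectured upper bound $1-(k+t-1)/n$ on the asymptotic capacity of classical PIR in this setting.
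\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{CGKS} lets a user download one of $m$ files from $n$ servers while hiding which file is wanted. Its capacity is known for replicated storage with $t$ colluding servers \cite{SJcoll}, and for $[n,k]$ maximum distance separable (MDS) storage without collusion \cite{BU}. When coding and collusion are combined, the star-product scheme \cite{FGHK} attains the rate $1-(k+t-1)/n$. The capacity formula proposed in \cite{FGHK} for finite $m$ is false \cite{SJconj,STXZ}, but the star-product rate was also conjectured to be optimal as $m\to\infty$ \cite{FGHK,TGKFH}. For $k,t\ge2$ and $k+t\le n$, the matching converses that we know of assume either strong linearity or linearity with full support rank \cite{HFLH,SZ}.

In quantum PIR (QPIR), the servers share entanglement and answer classical queries with quantum systems. Song and Hayashi found the capacity for replicated storage \cite{SH1,SH2}. For coded storage, Allaix, Song, Holzbaur, Pllaha, Hayashi and Hollanti \cite{ASHPHH} proved that
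\begin{equation}\label{eq:star}
C^\star=\min\Big\{1,\frac{2(n-k-t+1)}{n}\Big\}
\end{equation}
is the capacity of stabilizer QPIR and of dimension-squared QPIR induced from strongly linear PIR. For $t=1$ they proved that it is also the asymptotic capacity of arbitrary schemes. They left open the capacity of arbitrary schemes with collusion.

Their proof has three parts. The scheme combines the stabilizer formalism with self-dual generalized Reed--Solomon (GRS) codes in characteristic two \cite{GG}. The converse for $t=1$ is an induction over the servers. The converse with collusion imports the capacity theorem for strongly linear PIR \cite{HFLH}. The first part has since been simplified and extended: the constructions of \cite{NSum,LJ1,LJ2} avoid self-duality by using two mutually dual sets of column multipliers. They feed cross-subspace alignment codes into the syndrome measurement of a stabilizer code.

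\subsection{Contributions}

We reprove the results of \cite[Section~IV]{ASHPHH} using only linear algebra, polynomial interpolation and textbook properties of mutual information. Table~\ref{tab} compares the proofs.

The main simplification is in the converse. We reveal the desired file one share at a time, using the shares held by servers $1,\dots,k$. To bound what the first $k+t-1$ answers say about share $u$, we give the user the storage and the \emph{unprocessed} quantum systems of the other $k-1$ of these $k$ servers. The user can then simulate those servers, so their queries drop out of the bound. Exactly $t$ queries remain, and privacy applies to them. The argument needs no induction and is the same for every $t$. It therefore also settles the open problem of \cite{ASHPHH} as $m\to\infty$, together with the classical asymptotic conjecture above. To our knowledge these two consequences are new.

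For achievability, a single change of basis turns the shared state into a product state, and the user measures the qudits one by one. Correctness and server secrecy can both be read off this product. One protocol covers both branches of \eqref{eq:star} over every field with at least $n$ elements.

\begin{table}[t]
\centering
\caption{Ingredients of the earlier proofs and of the present proof}\label{tab}
\begin{tabular}{|p{3.3cm}|p{7.2cm}|p{5cm}|}
\hline
Statement & Earlier proofs & This paper\\
\hline
Achievability & Stabilizer formalism, with self-dual codes \cite{ASHPHH} or cross-subspace alignment \cite{NSum,LJ1,LJ2} & One change of basis, interpolation\\
\hline
Asymptotic converse for arbitrary schemes & Induction over servers, for $t=1$ only \cite{ASHPHH} & Chain rule twice, for all $t$\\
\hline
Converse for the induced classes, finite $m$ & Capacity theorem for strongly linear PIR \cite{HFLH} & One linear form, one test database\\
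\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The queries are star-product queries \cite{FGHK}, and the dual multipliers are used as in \cite{NSum,LJ1,LJ2}. The change of basis is the usual encoder of quantum polynomial codes \cite{AB,CGL}. Undoing an encoder in place of a syndrome measurement is mentioned in \cite[Remark~3]{NSum}, and the use of maximally mixed qudits for server secrecy comes from \cite{SH2,ASHPHH}. Our scheme is thus a streamlined form of known constructions. In the converse, keeping some quantum systems unprocessed and averaging over the files are ideas from the case $t=1$ in \cite{ASHPHH}. Conditioning on the storage of some servers is a familiar classical device; see, e.g., \cite{AKT}. The new step is to apply privacy to $k$ overlapping sets of $t$ servers, one for each term of the chain rule.

\subsection{Organization}

Sections~\ref{sec:prel} and~\ref{sec:notions} fix the notation and the model, and Section~\ref{sec:main} states the results. The proofs are in Sections~\ref{sec:ach} and~\ref{sec:conv}. The Appendix, which they do not use, treats two other readings of the definition of strong linearity.

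\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. A set used as a subscript selects a tuple of variables or systems. Logarithms are binary, and $h$ is the binary entropy function. Throughout, $n,k,t$ are positive integers with $k+t-1\le n$, and
\[
r=k+t-1,\qquad c=n-r,\qquad\text{so that}\quad C^\star=\min\{1,2c/n\}.
\]

\subsection{Linear codes and distributed data storage}

The files $X^1,\dots,X^m$ are independent and uniform in $\Fq^{\beta\times k}$, so each has $L=k\beta\log q$ bits. The rows of a file are its \emph{stripes}. Let $G$ generate an $[n,k]$ MDS code, meaning that any $k$ of its columns are linearly independent. Server $s$ stores $Y_s=(Y_s^1,\dots,Y_s^m)$, where the \emph{share} $Y_s^i$ is column $s$ of $X^iG$. The map $X^i\mapsto Y^i_{[k]}$ is a linear bijection. Hence the $mk$ shares $Y_u^i$ with $i\in[m]$, $u\in[k]$ are independent.

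A GRS code is given by distinct $\alpha_1,\dots,\alpha_n\in\Fq$ and nonzero $v_1,\dots,v_n\in\Fq$. Its codewords are the vectors $(v_sf(\alpha_s))_{s\in[n]}$ with $\deg f<k$. It is an MDS code.

\subsection{Quantum information theory}

All systems are finite-dimensional. We use data processing, i.e., a channel applied to $\cB$ cannot increase $I(\cA;\cB)$, and two further standard facts \cite{Wilde}. The first is the dimension bound
\begin{equation}\label{eq:dim}
I(\cA;\cB\,\cC)\le I(\cA;\cC)+2\log\dim\cB .
\end{equation}
The second is the chain rule, which for \emph{independent} random variables $W_1,\dots,W_l$ reads
\begin{equation}\label{eq:chain}
I(W_{[l]};\cA)=\sum_{j=1}^{l}I(W_j;\cA\,W_{[j-1]}).
\end{equation}

A qudit has the orthonormal basis $\{\ket{x}:x\in\Fq\}$. Let $\chi$ be the canonical additive character of $\Fq$, and put
\[
\sX(a)\ket{x}=\ket{x+a},\qquad \sZ(a)\ket{x}=\chi(ax)\ket{x},\qquad \ket{+}=q^{-1/2}\sum_x\ket{x}.
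\]
The vectors $\sZ(a)\ket{+}$, $a\in\Fq$, form the orthonormal \emph{Fourier basis}, and each is an eigenvector of every $\sX(a')$. For a row vector $\ba\in\Fq^n$, the operators $\sX(\ba)$ and $\sZ(\ba)$ act coordinatewise on $n$ qudits.

\section{Notions of PIR}\label{sec:notions}

We use the model of \cite{ASHPHH}.

\subsection{Classical PIR}

To retrieve $X^\iota$, the user draws queries $Q^\iota=(Q_1^\iota,\dots,Q_n^\iota)$ independently of the files and of any resource shared by the servers. Every scheme is required to satisfy \emph{user $t$-secrecy}: if $|\cT|\le t$, the distribution of $Q^\iota_\cT$ does not depend on $\iota$. Server $s$ computes an answer $B_s\in\cB_s$ from its query, its storage and possibly shared randomness. The user estimates $X^\iota$ from the queries and the answers. The error probability is maximized over $\iota$, and the rate is $L/\sum_s\log|\cB_s|$.

A scheme is \emph{linear} if the queries are matrices and $B_s=Y_s^\top Q_s\in\cB_s=\Fq^\gamma$. The $j$-th symbols of the $n$ answers form the $j$-th \emph{layer}. A linear scheme is \emph{strongly linear} if every coordinate of the desired file, in a fixed basis, equals a fixed linear function of one layer. As written in \cite[Definition~III.7]{ASHPHH}, these functions depend neither on the queries nor on $\iota$.

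\subsection{Quantum PIR (QPIR)}

Storage and queries are as above. The servers share a state on $\cH_1\otimes\dots\otimes\cH_n$ that is independent of the files. Server $s$ applies a channel $\cH_s\to\cA_s$ determined by $(Q_s,Y_s)$, where $\dim\cA_s=d\ge2$. The user measures $\cA=\cA_{[n]}$ in a way that may depend on $\iota$ and $Q^\iota$. The rate is $L/(n\log d)$. The scheme has \emph{server secrecy}, or is \emph{symmetric}, if $I(X^{[m]};\cA\mid Q^\iota)=H(X^\iota)$ for all $\iota$.

Two classes of QPIR schemes are \emph{induced} from a classical scheme, whose queries they use.
\begin{itemize}
\item In a \emph{dimension-squared} scheme, the channel of server $s$ is determined by its classical answer $B_s$, and $|\cB_s|\le d^2$.
\item In a \emph{stabilizer} scheme, each round consumes two layers $\ba_1,\ba_2\in\Fq^n$. The servers hold one qudit each, apply $\sX(\ba_1)\sZ(\ba_2)$ and send the qudits. The initial state is supported on the vectors fixed by the operators $\sX(\bx)\sZ(\by)$, $(\bx,\by)\in\cV$, taken with suitable phases. Here $\cV\subseteq\Fq^{2n}$ is a subspace that is self-orthogonal, which means that these operators commute.
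\end{itemize}
Every stabilizer scheme is dimension-squared.

The capacity $C_{m,\epsilon}$ is the supremum of the limiting rates of sequences of schemes with limiting error at most $\epsilon$; an empty supremum is $0$. The storage code is part of the scheme. For $\epsilon>0$ we follow the usual convention that $L\to\infty$ along the sequence, since otherwise guessing could give rates above $1$. A zero-error scheme meets this convention by repetition. The subscripts $\mathrm{stab}$ and $\mathrm{dim}$ restrict the capacity to the two classes induced from strongly linear PIR, and the superscript $\mathrm{s}$ restricts it to symmetric schemes.

\section{Main results}\label{sec:main}

\begin{theo}[Achievability]\label{th:ach}
Let $k+t\le n\le q$. For every $[n,k]$ GRS storage code over $\Fq$ and every $m$, there is a zero-error symmetric stabilizer QPIR scheme of rate $C^\star$ that is induced from a strongly linear PIR scheme.
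\end{theo}

\begin{theo}[Converse for arbitrary schemes]\label{th:conv}
Every QPIR scheme with $[n,k]$ MDS storage, user $t$-secrecy, $m$ files and error probability at most $\epsilon\le1/2$ satisfies
\[
(1-\epsilon)L-h(\epsilon)\le 2\Big(n-k-t+1+\frac{kt}{m}\Big)\log d .
\]
\end{theo}

\begin{theo}[Converse for induced schemes]\label{th:ind}
Let $\epsilon\in[0,1)$.
\begin{itemize}
\item[(a)] We have $C_{m,\epsilon}\le1$. If a class of classical schemes has capacity $C$ under a given error constraint, the dimension-squared schemes induced from it have $\epsilon$-error capacity at most $\min\{1,2C\}$.
\item[(b)] For $m\ge2$, every strongly linear PIR scheme has rate at most $c/n$.
\end{itemize}
\end{theo}

\begin{coro}[Capacity of the induced classes]\label{co:ind}
For $m\ge2$ and $\epsilon\in[0,1)$,
\[
C^{\mathrm{s}}_{m,\epsilon,\mathrm{stab}}=C_{m,\epsilon,\mathrm{stab}}=C^{\mathrm{s}}_{m,\epsilon,\mathrm{dim}}=C_{m,\epsilon,\mathrm{dim}}=C^\star .
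\]
\end{coro}

\begin{coro}[Asymptotic capacity]\label{co:gen}
For all $n,k,t$ with $k+t-1\le n$,
\[
\lim_{\epsilon\to0}\lim_{m\to\infty}C_{m,\epsilon}=\lim_{\epsilon\to0}\lim_{m\to\infty}C^{\mathrm{s}}_{m,\epsilon}=C^\star ,
\]
where the inner limits may be taken as upper or as lower limits.
\end{coro}

Indeed, all six capacities are at least $C^\star$, by Theorem~\ref{th:ach} if $c\ge1$ and trivially if $c=0$. Theorem~\ref{th:ind} then gives Corollary~\ref{co:ind}. For $\epsilon<1/2$, Theorems~\ref{th:conv} and~\ref{th:ind}(a) give
\[
C^\star\le C^{\mathrm{s}}_{m,\epsilon}\le C_{m,\epsilon}\le\min\Big\{1,\frac{2c+2kt/m+h(\epsilon)}{(1-\epsilon)n}\Big\},
\]
and Corollary~\ref{co:gen} follows.

The two capacity results of \cite{ASHPHH} are contained in Corollary~\ref{co:ind} and the case $t=1$ of Corollary~\ref{co:gen}. The conditions $m\ge2$ and $k+t-1\le n$ are implicit there: with one file there is nothing to hide, and for $k+t-1>n$ the formula is negative. Theorems IV.1, IV.2 and IV.3 of \cite{ASHPHH} follow from our Theorems~\ref{th:ind}(a), \ref{th:ach} and~\ref{th:conv}, respectively.

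The proof of Theorem~\ref{th:conv} also applies to classical answers, even if the download is measured by entropy.

\begin{coro}[Classical PIR]\label{co:cl}
Every classical PIR scheme with $[n,k]$ MDS storage, user $t$-secrecy, $m$ files and error probability at most $\epsilon\le1/2$ satisfies
\[
(1-\epsilon)L-h(\epsilon)\le\Big(1-\frac{k+t-1}{n}+\frac{kt}{mn}\Big)\sum_{s=1}^nH(B_s).
\]
\end{coro}

Thus, with vanishing error, the rate that \cite{FGHK} attains for GRS storage is optimal as $m\to\infty$. This is \cite[Conjecture~1]{TGKFH} in the case without Byzantine or unresponsive servers.

\section{Achievability}\label{sec:ach}

We prove Theorem~\ref{th:ach}. The user can divide the query to server $s$ by $v_s$, so we may assume that every $v_s=1$.

\subsection{Vandermonde coordinates}

Let $V=(\alpha_s^{j-1})_{j,s\in[n]}$. The bijection $\bx\mapsto\bx V$ takes the coefficients of a polynomial of degree less than $n$ to its values. Define
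\begin{align*}
\beta_1&=c, & w_{1,s}&=1, & \pi_1(\ba)&=\text{the last $\beta_1$ entries of }\ba V^{-1},\\
\beta_2&=\min\{c,r\}, & w_{2,s}&=\prod_{s'\ne s}(\alpha_s-\alpha_{s'})^{-1}, & \pi_2(\ba)&=\text{the first $\beta_2$ entries of }\ba V^{\top}.
\end{align*}

\begin{lemm}\label{le:poly}
Let $p\in\{1,2\}$. The map $\pi_p$ vanishes on $(w_{p,s}g(\alpha_s))_{s\in[n]}$ whenever $\deg g<r$. It is injective on the vectors supported in any given set of $\beta_p$ positions.
\end{lemm}

\begin{proof}
The kernel of $\pi_1$ consists of the value vectors of the polynomials of degree less than $r$. Such a vector with $n-c=r$ zero entries is zero. This settles $p=1$.

For $p=2$ and $j\le\beta_2$, Lagrange interpolation shows that $\sum_sw_{2,s}g(\alpha_s)\alpha_s^{j-1}$ is the coefficient of $\xi^{n-1}$ in $g(\xi)\xi^{j-1}$. It is zero because the degree is at most $r+c-2=n-2$. On any $\beta_2$ positions, $\pi_2$ is given by an invertible Vandermonde matrix.
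\end{proof}

Let $U$ be the unitary $\ket{\bx}\mapsto\ket{\bx V}$ on $n$ qudits. The servers will share the state
\[
\sigma=U\Big(\proj{+}^{\otimes\beta_2}\otimes(I/q)^{\otimes(r-\beta_2)}\otimes\proj{0}^{\otimes\beta_1}\Big)U^\dagger .
\]

\begin{lemm}\label{le:state}
The state obtained by applying $\sX(\ba_1)\sZ(\ba_2)$ to $\sigma$ depends only on the pair $(\pi_1(\ba_1),\pi_2(\ba_2))$. A fixed measurement returns this pair with certainty.
\end{lemm}

\begin{proof}
Since $\ba_2\cdot(\bx V)=(\ba_2V^\top)\cdot\bx$, evaluating both sides on $\ket{\bx}$ gives
\begin{equation}\label{eq:conj}
U^\dagger\,\sX(\ba_1)\sZ(\ba_2)\,U=\sX(\ba_1V^{-1})\,\sZ(\ba_2V^\top).
\end{equation}
So after a further application of $U^\dagger$ the state is a product. Its first $\beta_2$ qudits carry $\pi_2(\ba_2)$ in the Fourier basis, its last $\beta_1$ qudits carry $\pi_1(\ba_1)$ in the computational basis, and the others are maximally mixed.
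\end{proof}

\subsection{Description of the scheme}

Each file has $\beta=\beta_1+\beta_2=\min\{2c,n\}$ stripes, labelled $(p,b)$ with $p\in\{1,2\}$ and $b\in[\beta_p]$. For stripe $(p,b)$ of file $i$, server $s$ stores $f^{i,p,b}(\alpha_s)$, where $\deg f^{i,p,b}<k$.

\begin{prot}
To retrieve $X^\iota$, perform the following steps in each round $\rho\in[k]$, with fresh randomness and a fresh copy of $\sigma$.
\begin{enumerate}
\item \textbf{Query.} The user draws independent uniform polynomials $g^{i,p,b}$ of degree less than $t$. Server $s$ receives the symbols
\[
Q_s^{i,p,b}=w_{p,s}\,g^{i,p,b}(\alpha_s)+\delta_{i,\iota}\,\delta_{s,\,b+\rho-1},
\]
where $\delta$ is the Kronecker delta. Note that $b+\rho-1\le c+k-1\le n$.
\item \textbf{Response.} Server $s$ computes $B_{p,s}=\sum_{i,b}Q_s^{i,p,b}f^{i,p,b}(\alpha_s)$ for $p=1,2$. It applies $\sX(B_{1,s})\sZ(B_{2,s})$ to its qudit and sends the qudit.
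\item \textbf{Measurement.} By Lemma~\ref{le:state}, the user obtains $\pi_p(\mathbf{B}_p)$ for both layers $\mathbf{B}_p=(B_{p,s})_{s\in[n]}$.
\end{enumerate}
\end{prot}

\subsection{Properties of the scheme}

\emph{Correctness.} The polynomial $g_p=\sum_{i,b}f^{i,p,b}g^{i,p,b}$ has degree less than $r$, and
\[
\mathbf{B}_p=(w_{p,s}\,g_p(\alpha_s))_{s\in[n]}+\mathbf{e}_p .
\]
Here $\mathbf{e}_p$ has the entry $f^{\iota,p,b}(\alpha_{b+\rho-1})$ in position $b+\rho-1$ for each $b\in[\beta_p]$, and zeros elsewhere. By Lemma~\ref{le:poly}, $\pi_p(\mathbf{B}_p)=\pi_p(\mathbf{e}_p)$, and this determines $\mathbf{e}_p$. After $k$ rounds the user knows each $f^{\iota,p,b}$ at the $k$ points $\alpha_b,\dots,\alpha_{b+k-1}$, and hence knows $X^\iota$.

\emph{Secrecy.} Any $t$ values of a uniform polynomial of degree less than $t$ are independent and uniform. So any $t$ servers receive uniformly distributed symbols, whatever $\iota$ is. By Lemma~\ref{le:state}, the received state depends only on the vectors $\mathbf{e}_p$, and thus only on $X^\iota$. Together with correctness, this gives server secrecy.

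\emph{Rate.} The user obtains $k\beta$ symbols from $kn$ qudits, so the rate is $\beta/n=C^\star$.

\emph{Class.} The $k\beta$ recovered values are the coordinates of $X^\iota$ in a fixed basis. Each is a fixed linear function of one layer, so the classical scheme is strongly linear. Next, let $\bx$ be supported on the first $\beta_2$ positions and $\by$ on the last $\beta_1$. These two sets are disjoint, so the operators $U\sX(\bx)\sZ(\by)U^\dagger$ commute, and they fix every vector in the support of $\sigma$. By \eqref{eq:conj} they equal $\sX(\bx V)\sZ(\by(V^\top)^{-1})$, and their labels form a subspace of $\Fq^{2n}$. Hence the protocol is a stabilizer scheme. This proves Theorem~\ref{th:ach}.\hfill$\square$

\section{Converse}\label{sec:conv}

Both converses split the first $r$ servers in the same $k$ ways. For $u\in[k]$, the set $[r]$ is the disjoint union of
\[
\cS_u=[k]\setminus\{u\}\qquad\text{and}\qquad\cT_u=\{u\}\cup[k+1:r],\qquad\text{where }|\cT_u|=t .
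\]

\subsection{Proof of Theorem~\ref{th:conv}}

Fix a value $z=(z_1,\dots,z_n)$ of the queries; the files remain uniform. Let $\cE_u=(Y_{\cS_u},\cH_{\cS_u})$ consist of the storage and the unprocessed quantum systems of the servers in $\cS_u$. In the state in which only the servers in $\cT_u$ have acted, define
\[
F_u^i(z)=I(Y_u^i;\cA_{\cT_u}\cE_u).
\]
No other query enters this state, so \emph{$F_u^i(z)$ depends only on $z_{\cT_u}$}.

\begin{lemm}\label{le:two}
For every fixed $z$,
\begin{align}
I(X^i;\cA)&\le 2c\log d+\sum_{u=1}^kF_u^i(z)&&\text{for all }i\in[m],\label{eq:shares}\\
\sum_{i=1}^mF_u^i(z)&\le 2t\log d&&\text{for all }u\in[k].\label{eq:files}
\end{align}
\end{lemm}

\begin{proof}
Remove the last $c$ answers by \eqref{eq:dim}, and apply the chain rule \eqref{eq:chain} to the shares $Y_1^i,\dots,Y_k^i$ of $X^i$:
\[
I(X^i;\cA)-2c\log d\le I(X^i;\cA_{[r]})=\sum_{u=1}^kI(Y_u^i;\cA_{[r]}Y^i_{[u-1]}).
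\]
A channel produces $\cA_{[r]}Y^i_{[u-1]}$ from $\cA_{\cT_u}\cE_u$. It applies to each $\cH_s$ with $s\in\cS_u$ the operation prescribed by $(z_s,Y_s)$, and then discards all of $Y_{\cS_u}$ except $Y^i_{[u-1]}$. By data processing, the $u$-th term is at most $F_u^i(z)$. This proves \eqref{eq:shares}.

Now apply the chain rule to the shares $Y_u^1,\dots,Y_u^m$ held by server $u$, and then use \eqref{eq:dim}:
\[
\sum_{i=1}^mF_u^i(z)\le\sum_{i=1}^mI(Y_u^i;\cA_{\cT_u}\cE_uY_u^{[i-1]})=I(Y_u;\cA_{\cT_u}\cE_u)\le I(Y_u;\cE_u)+2t\log d .
\]
By the MDS property, $Y_u$ is independent of $Y_{\cS_u}$. The reduced state on $\cH_{\cS_u}$ is the same for all values of the files, because channels on other systems do not change it. Thus $I(Y_u;\cE_u)=0$, and \eqref{eq:files} follows.
\end{proof}

Suppose that the user requests file $i$. Fano's inequality, data processing and the average of \eqref{eq:shares} over $z=Q^i$ give
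\[
(1-\epsilon)L-h(\epsilon)\le I(X^i;\cA\mid Q^i)\le 2c\log d+\sum_{u=1}^k\E\,F_u^i(Q^i).
\]
Since $F_u^i$ depends on only $t$ of the queries, user secrecy gives $\E\,F_u^i(Q^i)=\E\,F_u^i(Q^1)$. We average over $i\in[m]$ and use \eqref{eq:files}:
\[
(1-\epsilon)L-h(\epsilon)\le 2c\log d+\frac1m\sum_{u=1}^k\E\sum_{i=1}^mF_u^i(Q^1)\le 2\Big(c+\frac{kt}{m}\Big)\log d .
\]
This proves Theorem~\ref{th:conv}.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{co:cl}]
Let $\cH_s$ be the part of the shared randomness held by server $s$. For classical variables, \eqref{eq:dim} holds with $H(\cB)$ in place of $2\log\dim\cB$. After averaging over the queries, the cost $2\log d$ of server $s$ therefore becomes $\ell_s=H(B_s\mid Q_s)\le H(B_s)$. By user secrecy, $\ell_s$ does not depend on the requested index. The proof above gives
\[
(1-\epsilon)L-h(\epsilon)\le\sum_{s>r}\ell_s+\frac1m\sum_{u=1}^k\sum_{s\in\cT_u}\ell_s .
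\]
The average of the right-hand side over the $n$ cyclic relabellings of the servers is $\frac1n(c+\frac{kt}{m})\sum_s\ell_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ind}}

(a) Fix the index and the queries. Let $\tau_x$ be the received state when the desired file is $x$, and let $\{M_x\}$ be the user's measurement. The success probability is
\[
2^{-L}\sum_x\operatorname{Tr}(\tau_xM_x)\le2^{-L}\sum_x\operatorname{Tr}M_x=2^{-L}d^n .
\]
So a scheme with error at most $\epsilon$ has $L\le n\log d-\log(1-\epsilon)$, which gives $C_{m,\epsilon}\le1$. The second claim is immediate from the definitions, as observed in \cite{ASHPHH}: the condition $|\cB_s|\le d^2$ gives $L/(n\log d)\le2L/\sum_s\log|\cB_s|$.

(b) Strong linearity provides fixed linear maps $D_s$ on $\Fq^\gamma$ with $X^\iota=\sum_sD_s(B_s)$. Suppose that $k\beta>c\gamma$. Then some nonzero linear form $\lambda$ on $\Fq^{\beta\times k}$ vanishes on the images of $D_{r+1},\dots,D_n$. By the MDS property, the files whose shares vanish on some $\cS_u$ span $\Fq^{\beta\times k}$. So we can choose $u$ and a file $x$ with zero shares on $\cS_u$ such that $\lambda(x)\ne0$. Consider the database $(x,0,\dots,0)$. The servers in $\cS_u$ store zero and therefore answer zero. Hence
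\[
\lambda(X^\iota)=\sum_{s\in\cT_u}\lambda(D_s(B_s))
\]
is a function of $Q^\iota_{\cT_u}$ alone, and this function is the same for every $\iota$. Its value is always nonzero for $\iota=1$ and always zero for $\iota=2$, which contradicts user secrecy. Thus the rate $k\beta/(n\gamma)$ is at most $c/n$.\hfill$\square$

\section{Conclusion}

The converse rests on one fact: when there are many files, the answers of $k+t-1$ servers carry little information about the requested one, on average over the request and relative to the size of an answer. Each remaining server contributes at most two bits per qubit, and a product state in Vandermonde coordinates attains the resulting rate $C^\star$.

Two questions are not answered here. The first is the exact capacity of arbitrary schemes for finite $m$, for which we have shown $C^\star\le C_{m,0}\le C^\star+2kt/(mn)$. The second is whether $C^\star$ can be attained for every prescribed MDS code. The converse covers all such codes, but the scheme, like that of \cite{ASHPHH}, uses GRS codes.

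\appendices
\section{Other readings of strong linearity}

\subsection{Decoding the entries of the file}

Like the scheme of \cite{ASHPHH}, our protocol recovers stored symbols from the individual layers. One might instead require each entry of the matrix $X^\iota$ itself to come from one layer. To arrange this, take $G$ systematic on $[k]$ and change only the positions of the Kronecker deltas. By Lemma~\ref{le:poly}, layer $p$ can fetch any $\beta_p$ stored symbols of the stripes $(p,b)$, provided that they lie on distinct servers. Write $\beta_p=lk+e$ with $0\le e<k$. In round $\rho$, fetch one symbol of each stripe $b\le e$ from the server in $[k]$ congruent to $b+\rho$ modulo $k$. Use $lk$ other servers to fetch $l$ of the remaining stripes completely. After $k$ rounds, every entry has been obtained from a single layer.

\subsection{Decoders that depend on the index}

One might also allow the decoding functions to depend on $\iota$, though still not on the queries. Under this reading the formula of \cite{ASHPHH} fails for some small $m$. For example, let $(n,k,t,m)=(6,1,5,2)$ and $\beta=3$. Each server can send one of the six symbols of the database by applying $\sX$ to $\ket{0}$, which gives the rate $1/2>1/3=C^\star$. The following bound shows that Corollary~\ref{co:ind} still holds under this reading whenever $mc\ge n$.

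\begin{prop}
Consider a zero-error linear PIR scheme with $[n,k]$ MDS storage and user $t$-secrecy. Suppose that for each $\iota$ it has a linear decoder $D^\iota$ independent of the queries. Then its rate is at most $\max\{c/n,1/m\}$.
\end{prop}

\begin{proof}
View the answers as a vector $B\in\Fq^{n\gamma}$. For a fixed query, each $\by\in\Fq^{n\gamma}$ defines a linear form $\by\cdot B$ on databases. Call $\by$ \emph{$\iota$-constant} if this form is the same for all queries possible for $\iota$. Call it \emph{constant} if the form is the same for all possible queries of all indices. Let $N$ be the space of constant vectors, and let $\nu=\dim N$.

An $\iota$-constant vector supported on $r$ servers is constant. To see this, label those servers $1,\dots,r$. On a database with $Y_{\cS_u}=0$, the value $\by\cdot B$ depends only on $Q_{\cT_u}$, whose set of possible values does not depend on the index. As $u$ ranges over $[k]$, such databases span all databases.

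The forms $\lambda\circ D^\iota$ make up a $k\beta$-dimensional space $M_\iota$ of $\iota$-constant vectors. On queries for $\iota$, each nonzero element of $M_\iota$ yields a nonzero form in $X^\iota$ alone. The sum of the spaces $M_\iota\cap N$ is therefore direct, so we can fix $\iota$ with $\dim(M_\iota\cap N)\le\nu/m$.

Choose $\nu$ coordinates onto which $N$ projects bijectively, and call the other coordinates free. Some set $\cC$ of $c$ servers owns at most $\frac cn(n\gamma-\nu)$ free coordinates. For $\by\in M_\iota$, let $\by'$ be $\by$ minus the element of $N$ that agrees with it on the chosen coordinates. If $\by'$ vanishes on the free coordinates of $\cC$, then it is $\iota$-constant and supported on $r$ servers, so $\by\in N$. The linear map sending $\by$ to these coordinates of $\by'$ thus has its kernel in $M_\iota\cap N$. Therefore
\[
k\beta\le\frac{\nu}{m}+\frac cn(n\gamma-\nu)\le n\gamma\max\Big\{\frac1m,\frac cn\Big\}.\qedhere
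\]
\end{proof}

\end{document}
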